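\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.}\ \ }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{\bf It\^o versus Stratonovich: optimal drift estimation under unknown singular commuting L\'evy noise, with application to periodic SIR transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We estimate a drift parameter from $n$ observations on $[0,1]$ of a $d$-dimensional SDE with noise level $\ep\in(0,1]$. The noise matrix is an unknown regular function of time and state, with known rank $r<d$ and commuting columns. The driving L\'evy process has a Brownian part and an unknown L\'evy measure with a logarithmic moment. When the parameter acts transversally to the noise, the minimax rate depends on the stochastic calculus. It is $\ep/n+\ep^2/\sqrt n$ for It\^o equations and $\ep/n$ for Stratonovich--Marcus equations. The usual least-squares rate is $\ep$. The results apply to the period and Fourier coefficients of the transmission function of an SIR model driven by one L\'evy process, provided that the noise does not initially point in the direction of infection.
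\end{abstract}

\section{Introduction}

Since Kermack and McKendrick \cite{KM}, epidemics have been described by the flow of a population through susceptible, infected and recovered compartments. With a seasonal transmission function $\beta$ and a recovery rate $\gamma$, the proportions satisfy
\begin{equation}\label{sir}
\dot X=-\beta(t,\theta)XY,\qquad \dot Y=\beta(t,\theta)XY-\gamma Y,\qquad \dot Z=\gamma Y.
\end{equation}
Easlick and Sun \cite{ES} add small L\'evy noise to such systems and estimate $\theta$, which includes the period, by least squares. They emphasize two features of their method: the form of the noise need not be known, and the noise matrix may be singular. Their model for proportions, for instance, has the noise term
\begin{equation}\label{esnoise}
\ep\,\sigma_0X_{t-}Y_{t-}Z_{t-}\,(-1,2,-1)^\top dL_t
\end{equation}
with a single L\'evy process $L$. Their estimator has an error of order $\ep$.

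This paper asks what accuracy is possible when the noise is both singular and unknown. A singular noise leaves some directions almost undisturbed, and the drift can be measured very precisely in those directions. However, they are unknown, and they turn as the state fluctuates.

The answer depends on an old modelling choice in population biology, that between the It\^o and the Stratonovich calculus (cf.\ \cite{Tu}, \cite{Br}). For a known diffusion coefficient the two are related by a known change of drift. For an unknown one they give different statistical models, because the parametric form is imposed on different drifts. We consider both:
\begin{align}
dS_t&=b(t,S_t,\theta)dt+\ep\,\sigma(t,S_{t-})\,dL_t,\tag{I}\\
dS_t&=b(t,S_t,\theta)dt+\ep\,\sigma(t,S_t)\diamond dL_t.\tag{M}
\end{align}
Here $S_0=s\in\R^d$, $\sigma=(\sigma_1,\dots,\sigma_r)$ is a $d\times r$ matrix with $1\le r<d$, and
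$$
L_t=B_t+\int_0^t\!\!\int_{\{|u|\le1\}}u\,\widetilde N(dv,du)+\int_0^t\!\!\int_{\{|u|>1\}}u\,N(dv,du),
$$
where $B$ is a standard $r$-dimensional Brownian motion and $N$ is an independent Poisson random measure with L\'evy measure $\mu$. Equation (M) is Marcus's extension of the Stratonovich equation to jumps (cf.\ \cite{KPP}). Write $\exp(\sigma(t)z)$ for the time-one flow of the vector field $\sigma(t,\cdot)z$. Then (M) is (I) with the added drift $\frac{\ep^2}2\sum_i(\partial_x\sigma_i)\sigma_i$ and with each jump corrected so that $S_t=\exp(\ep\sigma(t)\Delta L_t)S_{t-}$.

We observe $S$ at the times $t_k=kh$, $0\le k\le n$, where $h=1/n$. The function $b$ and the rank $r$ are known, while $\theta$, $\ep$, $\sigma$ and $\mu$ are not. Suppose that the coefficients are regular, that the fields $\sigma_i$ commute (which is automatic for $r=1$), and that $\theta$ acts transversally to them. We prove that the optimal rates are
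$$
\rho_{\rm I}=\frac\ep n+\frac{\ep^2}{\sqrt n}\quad\text{for (I)},\qquad\qquad \rho_{\rm M}=\frac\ep n\quad\text{for (M)}.
$$
No relation between $\ep$ and $n$ is required, and the jumps may be asymmetric and of infinite variation. For fixed $\ep$, a single path on a fixed interval thus determines $\theta$ to order $n^{-1/2}$ in one calculus and to order $n^{-1}$ in the other. The extra term in $\rho_{\rm I}$ appears because the intensity of the noise can be learned only to relative accuracy $n^{-1/2}$. If the noise moves the state along curved lines, the It\^o correction passes this uncertainty on to the drift.

The rate $\ep$ is the standard one for small-noise drift estimation. See \cite{Ku}, \cite{SU} and \cite{GLV} for diffusions, and \cite{LSS}, \cite{LMS} and \cite{ES} for L\'evy noise. Faster drift estimation is known for hypoelliptic diffusions (\cite{DS}, \cite{GY}, \cite{IBG}). In particular, Gloter and Yoshida \cite{GY} obtain the rate $\sqrt{h/n}$ in the ergodic regime, which is the analogue of our $1/n$. In these works the noise-free coordinates are given, the diffusion coefficient is parametric, and there are no jumps. Kulyk and Masuda \cite{KuM} allow an unknown scale coefficient, and exploit the local stability of the noise instead of its singularity. The rank of an unknown volatility matrix is tested in \cite{JP}, \cite{RW} and \cite{St}.

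Several of our tools are borrowed. Determinants of neighbouring increments are used in \cite{JP}, minimum distance estimators in \cite{Ku}, and differencing to remove a nuisance function in \cite{Ya}. We use the Doss--Sussmann representation (\cite{Do}, \cite{Su}), and a time reversal similar to that of antithetic simulation \cite{GS}. The main new construction is a higher-order divided difference whose nodes are the observations themselves. It removes the unknown surface along which the noise moves, without estimating that surface.

Section 2 defines the estimators and states the results. Section 3 treats the SIR model for population proportions. Section 4 contains the proofs, and Section 5 concludes.

\section{Minimum contrast estimators for SDEs driven by unknown singular L\'evy noises}

\subsection{General time-dependent SDEs}

Fix $K\ge1$. We use the following assumptions.

\smallskip
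\noindent{\bf (A1)} $\Theta\subset\R^p$ is compact and convex. The function $b$ is smooth near $[0,1]\times\R^d\times\Theta$, and $b$ and each of its derivatives are bounded on this set.

\noindent{\bf (A2)} The derivatives $\partial_t^i\partial_x^\nu\sigma$ with $0\le i\le1$, $0\le|\nu|\le4$ are continuous and bounded by $K$. Moreover, $\sigma^\top\sigma\ge K^{-1}{\rm Id}$ and $\int\log(1+|u|^2)\mu(du)\le K$.

\noindent{\bf (A3)} $(\partial_x\sigma_i)\sigma_j=(\partial_x\sigma_j)\sigma_i$ for all $i,j$.
\smallskip

Let $\theta_0$ be the true parameter. Let $\Pi(t,x)$ be the orthogonal projection onto the range of $\sigma(t,x)$, and $\Pi^\perp={\rm Id}-\Pi$. For $\eta>0$, transversality is expressed by the event
$$
\Omega_\eta=\Big\{\int_0^1\big|\Pi^\perp(t,S_t)[b(t,S_t,\theta)-b(t,S_t,\theta_0)]\big|^2dt\ge\eta|\theta-\theta_0|^2\ \text{ for all }\theta\in\Theta\Big\}.
$$

\noindent{\bf Residuals.} We use sliding windows $[t_k,t_{k+\ell}]$, $0\le k\le n-\ell$, where $\ell=\binom{r+3}3$ for (M) and $\ell=2r+1$ for (I). Let $\varphi^\theta_{t,u}$ be the flow of $\dot x=b(\cdot,x,\theta)$ from time $t$ to time $u$. We carry the observations back to the start of the window:
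$$
R_{k,j}(\theta)=\varphi^\theta_{t_{k+j},t_k}(S_{t_{k+j}}),\qquad P_{k,j}(\theta)=R_{k,j}(\theta)-R_{k,j-1}(\theta).
$$
Let $\tilde\theta$ minimize $\max_l|\sum_{k\le l}P_{k,1}(\theta)|$ over $\Theta$. Let $\lambda$ be the largest integer power of $2$ not exceeding $\sqrt h\sum_k|P_{k,1}(\tilde\theta)|$, with $\lambda=1$ if this sum vanishes. Define the $d\times\ell$ matrix
$$
\xi_k(\theta)=(P_{k,1}(\theta),\dots,P_{k,\ell}(\theta))/(\lambda\sqrt h).
$$

\noindent{\bf The statistic for (M).} Let $\xi=(\xi_1,\dots,\xi_\ell)$ be a $d\times\ell$ matrix and let $I\subset\{1,\dots,d\}$ have $r$ elements. A subscript $I$ on a vector or matrix selects the rows in $I$. Put $u_0=0$ and $u_j=(\xi_1+\dots+\xi_j)_I$. Let $D^I(\xi)$ be the $\ell\times\ell$ matrix whose $j$-th row is
$$
\big(1,\ (u_j^\nu-u_{j-1}^\nu)_{1\le|\nu|\le3}\big),
$$
where $\nu$ is a multi-index. Put $\chi^I(\xi)=(3d-|\xi|)_+(s_{\min}(\xi_I)-1)_+$, where $|\xi|$ is the Frobenius norm and $s_{\min}$ is the $r$-th singular value. Let $(a^I_j(\xi))_{j\le\ell}$ be the first row of the adjugate of $D^I(\xi)$, multiplied by $\chi^I(\xi)\det D^I(\xi)$. These functions are Lipschitz and compactly supported. They satisfy
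\begin{equation}\label{ann}
\sum_ja_j^I=w^I:=\chi^I(\det D^I)^2\ge0,\qquad \sum_ja_j^I[f(u_j)-f(u_{j-1})]=0
\end{equation}
for every polynomial $f$ of degree at most three. Define
$$
T_k(\theta)=\sum_I\sum_{j=1}^\ell a^I_j(\xi_k(\theta))P_{k,j}(\theta),\qquad \tau=\lambda/n.
$$
For $r=1$, each inner sum is a multiple of the fourth divided difference of the five points $R_{k,j}(\theta)$ with respect to one of their coordinates.

\medskip
\noindent{\bf The statistic for (I).} Put $U_i=(\xi_{2i}-\xi_{2i-1})/(1+|\xi_{2i}-\xi_{2i-1}|)$ for $1\le i\le r$. Let $W(\xi)$ be the symmetric matrix of the quadratic form $y\mapsto|U_1\wedge\dots\wedge U_r\wedge y|^2$, the Gram determinant of $U_1,\dots,U_r,y$. Define
$$
T_k(\theta)=W(\xi_k(\theta))P_{k,\ell}(\theta),\qquad \tau=\lambda/n+\lambda^2/\sqrt n.
$$

\noindent{\bf The contrast function.} In both cases, put
$$
\Psi_n(\theta)=\frac1\tau\max_l\Big|\sum_{k\le l}T_k(\theta)1_{\{|T_k(\theta)|\le\tau\}}\Big|+\#\{k:|T_k(\theta)|>\tau\}.
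$$
Let $\hat\theta_n$ be any estimator that minimizes $\Psi_n$, up to an additive error of $1$, over $\{\theta\in\Theta:|\theta-\tilde\theta|\le\lambda n^{1/4}\}$. The construction does not use $\ep$, $\sigma$, $\mu$, $K$ or $\eta$.

In the next two theorems the supremum is over $\ep\in(0,1]$, $\theta_0\in\Theta$ and all $(\sigma,\mu)$ that satisfy the stated assumptions.

\begin{thm}\label{thmM}
Consider {\rm(M)} under {\rm(A1)--(A3)}. For every $\eta>0$,
$$
\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup\ \PP\big(|\hat\theta_n-\theta_0|>A\rho_{\rm M},\ \Omega_\eta\big)=0.
$$
\end{thm}

\begin{thm}\label{thmI}
Consider {\rm(I)} under {\rm(A1)} and {\rm(A2)}. For every $\eta>0$,
$$
\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup\ \PP\big(|\hat\theta_n-\theta_0|>A\rho_{\rm I},\ \Omega_\eta\big)=0.
$$
If the range of $\sigma(t,x)$ does not depend on $x$ and we take $\tau=\lambda/n$, the same holds with $\ep/n$ in place of $\rho_{\rm I}$.
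\end{thm}

The lower bound holds for every drift family and needs no jumps.

\begin{thm}\label{thmL}
Assume {\rm(A1)}, and let $\Pi_*$ be an orthogonal projection of rank $r$. Let $\rho=\rho_{\rm I}$ for {\rm(I)} and $\rho=\rho_{\rm M}$ for {\rm(M)}. There are $K_0,c_0,n_0>0$ with the following property. Let $n\ge n_0$, $\ep\in(0,1]$, and $\theta_0,\theta_1\in\Theta$ with $|\theta_1-\theta_0|\le c_0\rho$. Then there are $\sigma^{(0)},\sigma^{(1)}$ such that
\begin{enumerate}
\item both satisfy {\rm(A2)} with $K=K_0$, {\rm(A3)}, and $|\Pi(0,s)-\Pi_*|\le K_0/n$;
\item for $L=B$, the laws of $(S_{t_k})_{k\le n}$ under $(\theta_0,\sigma^{(0)})$ and $(\theta_1,\sigma^{(1)})$ are at total variation distance at most $1/2$.
\end{enumerate}
For {\rm(M)}, $\sigma^{(0)}=\sigma^{(1)}$ depends on $t$ only. For {\rm(I)}, the two matrices differ at most by a constant factor in one column.
\end{thm}

\begin{rem}\rm
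Transversality is needed to improve on $\ep$. If $b(\cdot,\theta_1)-b(\cdot,\theta_0)$ lies in the range of $\sigma$ everywhere, Girsanov's theorem bounds the Kullback--Leibler divergence by $C|\theta_1-\theta_0|^2/\ep^2$.
\end{rem}

\begin{rem}\rm
Assumption (A3) cannot simply be deleted from Theorem \ref{thmM}. Following \cite{CC}, take
$$
S_t=\Big(\ep B^1_t,\ \ep B_t^2,\ \theta t+\ep^2\int_0^tB^1dB^2\Big).
$$
Given $B^1$ and the sampled values of $B^2$, the increments of the last coordinate are independent and Gaussian. Their means are $\theta h$ plus known terms. Their variances are distributed as $\ep^4h^2V$, where $V=\int_0^1(B^1-\int_0^1B^1)^2$ and $\E V^{-1}<\infty$. The divergence is therefore at most $Cn|\theta_1-\theta_0|^2/\ep^4$, and no rate better than $\ep^2/\sqrt n$ is possible. Cutting off the coefficient for large $|x_1|$ gives (A2) and changes the laws arbitrarily little.
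\end{rem}

\subsection{Application to models with periodic transmission}

As in \cite{ES}, let
\begin{equation}\label{beta}
\beta(t,\theta)=\alpha_0+\sum_{j=1}^J\Big(\alpha_{1,j}\cos\frac{2\pi jt}\vartheta+\alpha_{2,j}\sin\frac{2\pi jt}\vartheta\Big),\qquad\theta=(\vartheta,\alpha_0,(\alpha_{1,j},\alpha_{2,j})_{j\le J}).
\end{equation}
We take $\Theta$ compact and convex with nonempty interior, with $\vartheta>0$ and $(\alpha_{1,1},\alpha_{2,1})\ne0$ throughout. Transversality then follows from a condition at the initial point.

\begin{cor}\label{minimax}
Let $b(t,x,\theta)=b_0(t,x)+\beta(t,\theta)v(t,x)$, where $b_0,v\in C_b^\infty$ and $v(0,s)\ne0$. Let $\mathcal N_K$ be the set of $(\sigma,\mu)$ satisfying {\rm(A2)}, {\rm(A3)} and $|\Pi^\perp(0,s)v(0,s)|\ge1/K$. Let $\rho=\rho_{\rm I}$ for {\rm(I)} and $\rho=\rho_{\rm M}$ for {\rm(M)}. For all sufficiently large $K$ there is $c>0$ such that
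$$
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\ep\in(0,1]}\ \sup_{\Theta\times\mathcal N_K}\PP(|\hat\theta_n-\theta_0|>A\rho)=0,
$$
$$
\liminf_{n\to\infty}\inf_{\ep\in(0,1]}\ \inf_{\bar\theta}\sup_{\Theta\times\mathcal N_K}\PP(|\bar\theta-\theta_0|\ge c\rho)\ge\frac14,
$$
where $\bar\theta$ ranges over all estimators, including those that use $\ep$ and $K$.
\end{cor}

\section{SIR model for population proportions}

Use the coordinates $(X,Y)$ in the triangle $\mathcal O=\{x>0,\ y>0,\ x+y<1\}$, so that $d=2$ and $r=1$. The drift is given by (\ref{sir}) and (\ref{beta}), with $\gamma$ known and $s\in\mathcal O$. The noise coefficient may vanish at the boundary.

\begin{cor}\label{corSIR}
Let $\sigma$ be smooth and nowhere zero on $[0,1]\times\mathcal O$, and let $\mu$ be any L\'evy measure on $\R$. Suppose that $\sigma(0,s)$ is not parallel to the infection direction $(-1,1)$. If $\ep=\ep_n\to0$, at any speed, then
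$$
\hat\theta_n-\theta_0=O_P(\rho_{\rm I})\ \text{ for {\rm(I)}},\qquad\hat\theta_n-\theta_0=O_P(\ep/n)\ \text{ for {\rm(M)}}.
$$
If the direction of $\sigma$ does not depend on the state, the choice $\tau=\lambda/n$ gives $O_P(\ep/n)$ for {\rm(I)} as well.
\end{cor}

The noise (\ref{esnoise}) has the constant direction $(-1,2)$. Hence, in the model for proportions of \cite{ES}, the period and all Fourier coefficients can be estimated at the rate $\ep/n$, which improves the least-squares rate by a factor $n$. The solution of (\ref{sir}) is Lipschitz in $\theta$, so the deterministic forecast on any bounded time interval has the same accuracy.

\section{Proofs of main results}

Constants $c,C>0$ may change from line to line. They do not depend on $n$, $\ep$, $\theta_0$ or $(\sigma,\mu)$, and the symbols $O_P$ and $o_P$ are uniform in $\ep$, $\theta_0$ and $(\sigma,\mu)$. Statements about estimators are made on $\Omega_\eta$, and $n$ is large. We write $\delta=|\theta-\theta_0|$, $\F_k=\F_{t_k}$, and
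$$
\Sigma_k=\sigma(t_k,S_{t_k}),\qquad\Pi_k=\Pi(t_k,S_{t_k}),\qquad g_k(\theta)=b(t_k,S_{t_k},\theta)-b(t_k,S_{t_k},\theta_0).
$$
Let $L^\circ$ be $L$ without its jumps of size greater than $1$. In the window starting at $t_k$, put
$$
\Delta_j=L^\circ_{t_{k+j}}-L^\circ_{t_{k+j-1}},\qquad \xi_k^*=\ep\Sigma_k(\Delta_1,\dots,\Delta_\ell)/(\lambda\sqrt h),
$$
$$
\Lambda_k=\sup_{t_k\le t\le t_{k+\ell}}|L_t^\circ-L_{t_k}^\circ|,\qquad\omega_k=h+1\wedge\max_{j\le\ell}|S_{t_{k+j}}-S_{t_k}|.
$$
By (A2) there is a constant $\Lambda_*\in(0,1)$ such that $|\exp(\sigma(t)z)x-x|\ge c|z|$ for $|z|\le\Lambda_*$. Call the window \emph{clean} if it contains no jump of $L$ greater than $1$ and $\Lambda_k\le\Lambda_*$. Doob's inequality gives $\E\Lambda_k^2\le Ch$, so the number of unclean windows is $O_P(1)$. Let $S^\circ$ denote the solution started from $(t_k,S_{t_k})$ and driven by $L^\circ$. It equals $S$ on a clean window.

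\subsection{A common reduction}

\begin{lem}\label{basic}
In both models, $\E(1\wedge|S_t-S_u|^2)\le C|t-u|$ and $\max_k|P_{k,1}(\theta_0)|=O_P(\ep)$. Moreover,
\begin{equation}\label{shift}
|P_{k,j}(\theta)-P_{k,j}(\theta_0)+hg_k(\theta)|\le Ch\delta\omega_k.
\end{equation}
On clean windows, $|P_{k,j}(\theta_0)-\ep\Sigma_k\Delta_j|\le e_k$, where $\E e_k\le C\ep h$.
\end{lem}

\pf The process $\ep^{-1}(S_t-s-\int_0^tb\,du)$ is the sum of three terms. The first is $\int\sigma\,dL^\circ$. The second has variation at most $C(t-u+\sum_{(u,t]}|\Delta L^\circ|^2)$ on each interval $(u,t]$. The third consists of the large jumps, each bounded by $C|\Delta L|$. Their intensity is bounded, and their total size is $O_P(1)$ because $\E\sum\log(1+|\Delta L|^2)\le K$. This gives the first claim and, by Gronwall's inequality, the second.

The bound (\ref{shift}) follows from
$$
\varphi^\theta_{t_{k+j},t_k}(y)-\varphi^{\theta_0}_{t_{k+j},t_k}(y)=-jh[b(t_k,y,\theta)-b(t_k,y,\theta_0)]+O(h^2\delta).
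$$
Finally, the same decomposition, It\^o's isometry and Gronwall's inequality show that
$$
S^\circ_t-\varphi^{\theta_0}_{t_k,t}(S_{t_k})-\ep\Sigma_k(L^\circ_t-L^\circ_{t_k})
$$
has $L^1$ norm at most $C\ep h$ in the window. Applying the backward flow, whose derivative is ${\rm Id}+O(h)$, gives the last claim.\qed

Call random matrices $W_k$ \emph{admissible} if $|W_k|\le C$ and $\Pi_k^\perp W_k=w_k\Pi_k^\perp$, where $w_k\ge0$ is $\F_{k+\ell}$-measurable and $\E[w_k|\F_k]\ge c$.

\begin{lem}\label{weak}
If $(W_k)$ is admissible, then on $\Omega_\eta$, simultaneously for all $\theta\in\Theta$,
$$
\delta\le O_P(1)\max_l\Big|h\sum_{k\le l}W_kg_k(\theta)\Big|.
$$
\end{lem}

\pf The function $\Pi^\perp[b(\cdot,\theta)-b(\cdot,\theta_0)]$ is bounded by $C\delta$ and is $C\delta$-Lipschitz. Put $f_k=\Pi_k^\perp g_k(\theta)$. Lemma \ref{basic} gives $h\sum|f_k|^2\ge(\eta-o_P(1))\delta^2$ on $\Omega_\eta$.

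Split the indices into $m$ consecutive groups of nearly equal size. Let $\bar f_k$ be the value of $f$ at the first index of the group containing $k$. By Lemma \ref{basic}, $h\sum|f_k-\bar f_k|\le\delta\kappa_m$, where $\kappa_m$ does not depend on $\theta$ and $\E\kappa_m\le Cm^{-1/2}$. The variables $w_k-\E[w_k|\F_k]$ are bounded and are uncorrelated at lags of at least $\ell$. Hence $h$ times their sum over a group is $o_P(1)$. Since $\langle f_k,W_kg_k\rangle=w_k|f_k|^2$,
$$
h\sum\langle\bar f_k,W_kg_k\rangle\ge h\sum w_k|\bar f_k|^2-C\kappa_m\delta^2\ge(c\eta-C\kappa_m-o_P(1))\delta^2.
$$
The left side is at most $Cm\delta\max_l|h\sum_{k\le l}W_kg_k|$. For a large fixed $m$, the last bracket exceeds $c\eta/2$ with probability as close to one as we wish.\qed

\begin{lem}\label{pilot}
On $\Omega_\eta$, $\tilde\theta-\theta_0=O_P(\ep)$, and $c\le\lambda/\ep\le C$ outside an event of probability $o(1)$.
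\end{lem}

\pf Lemma \ref{basic} gives
$$
\sum_k|P_{k,1}(\theta_0)-\ep\Sigma_k(L^\circ_{t_{k+1}}-L^\circ_{t_k})|=O_P(\ep).
$$
By Doob's inequality, the criterion defining $\tilde\theta$ is $O_P(\ep)$ at $\theta_0$, and hence also at $\tilde\theta$. By (\ref{shift}),
$$
\max_l\Big|h\sum_{k\le l}g_k(\tilde\theta)\Big|\le O_P(\ep)+o_P(1)|\tilde\theta-\theta_0|.
$$
Lemma \ref{weak} with $W_k={\rm Id}$ proves the first claim. It follows that
$$
\sqrt h\sum|P_{k,1}(\tilde\theta)|=\ep\sqrt h\sum|\Sigma_k(L^\circ_{t_{k+1}}-L^\circ_{t_k})|+O_P(\ep\sqrt h).
$$
We have $\E|L_h^\circ|\ge\E|B_h|\ge c\sqrt h$ and $\E|L_h^\circ|^2\le Ch$. The second claim follows from (A2) and Chebyshev's inequality.\qed

Only boundedly many powers of $2$ lie in $[c\ep,C\ep]$. By a union bound we may therefore \emph{treat $\lambda$ as deterministic}, with $\lambda\asymp\ep$ and $\tau\asymp\rho$, where $\rho$ is the rate to be proved. Outside an event of probability $o(1)$, the set over which $\Psi_n$ is minimized contains $\theta_0$ and lies in
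$$
\Theta_n=\{\theta\in\Theta:\delta\le C\ep n^{1/4}\}.
$$

\begin{lem}\label{crit}
Suppose that, on clean windows and for all $\theta\in\Theta_n$,
\begin{equation}\label{exp}
|T_k(\theta)-\zeta_k+hW_kg_k(\theta)|\le q_k+q_k'\delta,
\end{equation}
where $\zeta_k,W_k,q_k,q'_k$ do not depend on $\theta$, $(W_k)$ is admissible, and
$$
\sum q_k=O_P(\rho),\quad\sum q'_k=o_P(1),\quad\sum|\zeta_k|^2=O_P(\rho^2),\quad\max_l\Big|\sum_{k\le l}\zeta_k\Big|=O_P(\rho).
$$
Then $\hat\theta_n-\theta_0=O_P(\rho)$ on $\Omega_\eta$.
\end{lem}

\pf Let $m(\theta)$ count the windows that are unclean or have $|T_k(\theta)|>\tau$. Summing (\ref{exp}) over the other windows gives, uniformly in $l$ and $\theta\in\Theta_n$,
\begin{equation}\label{sum}
\Big|\sum_{k\le l}\big(T_k1_{\{|T_k|\le\tau\}}+hW_kg_k\big)(\theta)\Big|\le O_P(\rho)+o_P(1)\delta+m(\theta)\big(\tau+\max_k|\zeta_k|+Ch\delta\big).
\end{equation}
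We have $m(\theta_0)\le O_P(1)+4\sum|\zeta_k|^2/\tau^2+2\sum q_k/\tau=O_P(1)$. Thus (\ref{sum}) gives $\Psi_n(\theta_0)=O_P(1)$. Consequently $\Psi_n(\hat\theta_n)$ and $m(\hat\theta_n)$ are $O_P(1)$. Using (\ref{sum}) at $\hat\theta_n$, we get
$$
\max_l\Big|h\sum_{k\le l}W_kg_k(\hat\theta_n)\Big|\le O_P(\rho)+o_P(1)|\hat\theta_n-\theta_0|.
$$
Lemma \ref{weak} completes the proof.\qed

\subsection{Proof of Theorem \ref{thmM}}

We verify the hypotheses of Lemma \ref{crit} with $\rho=\ep h$. Fix a window and write $x=S_{t_k}$, $\Sigma=\Sigma_k$, $\Lambda=\Lambda_k$ and $q=\ep h(h+\Lambda^2)$. Note that $\E q\le C\ep h^2$ and $\ep h^{3/2}\Lambda\le q$. Define
$$
\tilde\sigma(t,y)=[\partial_y\varphi^{\theta_0}_{t_k,t}(y)]^{-1}\sigma(t,\varphi^{\theta_0}_{t_k,t}(y)),\qquad F_0(z)=\exp(\sigma(t_k)z)x,
$$
$$
z_j=\ep(L^\circ_{t_{k+j}}-L^\circ_{t_k}),\qquad A_j=\int_{t_{k+j-1}}^{t_{k+j}}[\tilde\sigma(t,x)-\Sigma]\,dL^\circ_t.
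$$
Integration by parts gives $|A_j|\le Ch\Lambda$. The first lemma says that the points $R_{k,j}(\theta_0)$ lie very close to the surface parametrized by $F_0$.

\begin{lem}\label{doss}
On a clean window,
$$
R_{k,j}(\theta_0)=F_0(z_j)+\ep(A_1+\dots+A_j)+O(\ep^2h\Lambda^2).
$$
\end{lem}

\pf Marcus equations obey the ordinary chain rule. Hence $R_t=\varphi^{\theta_0}_{t,t_k}(S_t)$ solves $dR=\ep\tilde\sigma(t,R)\diamond dL$, and the columns of $\tilde\sigma(t,\cdot)$ commute. Put
$$
F(t,z,y)=\exp(\tilde\sigma(t)z)y,\qquad z(t)=\ep(L_t-L_{t_k}),\qquad y_t=F(t,-z(t),R_t).
$$
By commutativity, $(z,y)\mapsto F(t,-z,y)$ is constant along each field $(\mathbf e_i,\tilde\sigma_i(t,y))$. All noise terms in It\^o's formula for $y_t$ therefore vanish, and $\dot y_t=(\partial_tF)(t,-z(t),R_t)$.

For $|z|\le1$ we have $\partial_tF=\partial_t\tilde\sigma(t,y)z+O(|z|^2)$ and $\partial_yF={\rm Id}+O(|z|)$. It follows first that $|y_t-x|\le C\ep h\Lambda$ and $|R_t-x|\le C\ep\Lambda$, and then that
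\begin{align*}
y_t-x&=-\int_{t_k}^t\partial_u\tilde\sigma(u,x)z(u)\,du+O(\ep^2h\Lambda^2),\\
R_t=F(t,z(t),y_t)&=F_0(z(t))+[\tilde\sigma(t,x)-\Sigma]z(t)+y_t-x+O(\ep^2h\Lambda^2).
\end{align*}
Integration by parts gives the claim.\qed

When $\Sigma_I$ is invertible, put $Q^Iy=y-\Sigma\Sigma_I^{-1}y_I$. Then $\Pi_k^\perp Q^I=\Pi_k^\perp$. We need this formula only when $s_{\min}(\Sigma_I)\ge c_*$, for a constant $c_*$ found in the next proof. Elsewhere we extend $Q^I$ as a bounded Lipschitz function of $\Sigma$. Define
$$
\zeta_k=\ep\sum_IQ^I\sum_ja_j^I(\xi_k^*)A_j,\qquad W_k=\sum_Iw^I(\xi_k^*)Q^I.
$$

\begin{lem}\label{elim}
The expansion {\rm(\ref{exp})} holds with $q_k=Cq$ and $q_k'=Ch^{5/4}$, and $(W_k)$ is admissible.
\end{lem}

\pf Fix a clean window, $\theta\in\Theta_n$ and $I$. Put $V_j=R_{k,j}(\theta)-F_0(z_j)$. By Lemma \ref{doss} and (\ref{shift}),
\begin{equation}\label{V}
|V_j|\le C(\ep h\Lambda+h\delta)\le C\ep h^{3/4}.
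\end{equation}
If $\chi^I$ vanishes at both $\xi_k(\theta)$ and $\xi_k^*$, the set $I$ contributes nothing to (\ref{exp}). Assume otherwise. Then $|z_j|\le C\ep\sqrt h$ for all $j$. This follows from (A2) if $\chi^I(\xi_k^*)>0$, and from (\ref{V}) and $|F_0(z_j)-x|\ge c|z_j|$ if $\chi^I(\xi_k(\theta))>0$. Consequently $\omega_k\le C\sqrt h$, and
\begin{align}
V_j-V_{j-1}&=\ep A_j-hg_k(\theta)+O(q+h^{3/2}\delta),\label{dV}\\
|\xi_k(\theta)-\xi_k^*|&\le C\sqrt h\,(1+\delta/\ep)\le Ch^{1/4}.\label{xi}
\end{align}
In particular $s_{\min}((\xi_k^*)_I)\ge1/2$. Since $(\xi_k^*)_I$ is $\Sigma_I$ times a bounded matrix, $s_{\min}(\Sigma_I)\ge c_*$ for a constant $c_*>0$.

By the inverse function theorem, the surface $F_0$ is a graph over the coordinates $I$ in a neighbourhood of fixed size. That is,
$$
F_0(z)-x=G\big((F_0(z)-x)_I\big),\qquad\|G\|_{C^4}\le C,\qquad\partial G(0)=\Sigma\Sigma_I^{-1}.
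$$
Let $G_3$ be the cubic Taylor polynomial of $G$ at $0$. Put $\bar u_j=(R_{k,j}(\theta)-x)_I$, which is $O(\ep\sqrt h)$. Then
\begin{align*}
R_{k,j}(\theta)-x&=G(\bar u_j-(V_j)_I)+V_j\\
&=G_3(\bar u_j)+Q^IV_j+O(\ep^4h^2+\ep\sqrt h\,|V_j|).
\end{align*}
By (\ref{V}) the error is $O(q+h^{3/2}\delta)$. The points $\bar u_j/(\lambda\sqrt h)$ are exactly the nodes $u_j$ of $\xi_k(\theta)$, so (\ref{ann}) eliminates $G_3$. With (\ref{dV}) we obtain
$$
\sum_ja_j^IP_{k,j}(\theta)=Q^I\Big(\ep\sum_ja_j^IA_j-hw^Ig_k(\theta)\Big)+O(q+h^{3/2}\delta),
$$
where $a^I_j$ and $w^I$ are evaluated at $\xi_k(\theta)$. By (\ref{xi}), evaluating them at $\xi_k^*$ on the right side costs at most
$$
C\ep h^{3/2}\Lambda(1+\delta/\ep)+Ch^{5/4}\delta\le C(q+h^{5/4}\delta).
$$
Summing over $I$ proves (\ref{exp}).

We have $\Pi_k^\perp W_k=w_k\Pi_k^\perp$ with $w_k=\sum_Iw^I(\xi_k^*)$. It remains to bound $\E[w_k|\F_k]$ from below. First, $\det D^I$ is a nonzero polynomial in $\xi_I$. To see this, take $u_1=0$, and let $u_2,\dots,u_\ell$ be the nonzero points of $\{u\in\mathbb N_0^r:\sum_iu^{(i)}\le3\}$. A null vector of $D^I$ gives a number $a$ and a polynomial $f$ of degree at most three with $f(0)=0$ and $a+f(u_j)-f(u_{j-1})=0$ for all $j$. The case $j=1$ gives $a=0$. Then $f$ vanishes on that lattice set, which forces $f=0$.

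We can thus fix a closed ball of $r\times\ell$ matrices $\xi_I$ on which $\det D^I\ne0$ and all singular values lie in $(3/2,2)$. Choose $I$ to maximize $|\det\Sigma_I|$. The Cauchy--Binet formula gives $|\Sigma_I^{-1}|\le C$, and Cramer's rule shows that the entries of $\Sigma\Sigma_I^{-1}$ have modulus at most $1$. If $(\xi_k^*)_I$ lies in the ball, then $|\xi_k^*|\le2d$, and so $w_k\ge c$. Given $\F_k$, the matrix $(\xi_k^*)_I$ is the sum of a uniformly nondegenerate Gaussian matrix and an independent matrix, both with bounded second moments. It therefore lies in the ball with probability at least $c$.\qed

Since $|\zeta_k|\le C\ep h\Lambda_k$, we have $\E\sum|\zeta_k|^2\le C\ep^2h^2$. The $\zeta_k$ need not be centred when the jumps are asymmetric. The next lemma shows that their biases cancel between overlapping windows.

\begin{lem}\label{bias}
$\max_l|\sum_{k\le l}\zeta_k|=O_P(\ep h)$.
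\end{lem}

\pf Along each residue class modulo $\ell$, the variables $\zeta_k-\E[\zeta_k|\F_k]$ are martingale differences. By Doob's inequality it suffices to treat the conditional means.

Let $m_j$ be the average of $\tilde\sigma(t,x)-\Sigma$ over the $j$-th step of the window. The increments of $L^\circ$ over equal subintervals are exchangeable. Approximating the integrand by step functions, we get $\E[A_j|\F_k,\Delta_1,\dots,\Delta_\ell]=m_j\Delta_j$. Hence
$$
\E[\zeta_k|\F_k]=\ep\sqrt h\sum_j\mathcal B_j(\Sigma_k)[m_j],\qquad
\mathcal B_j(\Sigma)[m]=\sum_IQ^Im\,\E\big[a_j^I(\xi^*)\Delta_j/\sqrt h\big],
$$
where $\Sigma$ is held fixed in the last expectation. The integrand vanishes unless all $\Delta_i/\sqrt h$ are bounded by a constant. So the linear maps $\mathcal B_j(\Sigma)$ are bounded and Lipschitz in $\Sigma$ on the set allowed by (A2). They do not otherwise depend on $k$. We claim that
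\begin{equation}\label{mom}
\sum_j\mathcal B_j=0,\qquad\sum_jj\,\mathcal B_j=0.
\end{equation}
The first identity is (\ref{ann}) for linear $f$, since $\Sigma_I$ is invertible where $a^I(\xi^*)\ne0$.

For the second, let $\check\xi$ be $\xi$ with its columns reversed. Its nodes are $u_\ell-u_{\ell-j}$. The map $f(u)\mapsto-f(u_\ell-u)$ acts on polynomials of degree at most three, modulo constants, by a triangular matrix with diagonal entries $\pm1$. Hence $w^I(\check\xi)=w^I(\xi)$. The relations (\ref{ann}) determine $a^I$ when $\det D^I\ne0$, and $a^I=0$ otherwise. Therefore $a^I_j(\check\xi)=a^I_{\ell+1-j}(\xi)$. As the $\Delta_j$ are i.i.d., $\mathcal B_j=\mathcal B_{\ell+1-j}$, and the second identity follows from the first.

Let $\bar\sigma_i(x)$ be the average of $\sigma(\cdot,x)$ over $[t_{i-1},t_i]$. Expanding the flow gives $\tilde\sigma(t,x)=\sigma(t,x)+(t-t_k)H_k+O(h^2)$ for an $\F_k$-measurable matrix $H_k$. Thus $m_j-\bar\sigma_{k+j}(x)$ is affine in $j$, up to $O(h^2)$. Put $\mathcal C_j=\mathcal B_1+\dots+\mathcal B_j$ and $\sigma'_i=\bar\sigma_i-\bar\sigma_{i+1}$. By (\ref{mom}) and summation by parts,
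$$
\E[\zeta_k|\F_k]=\ep\sqrt h\sum_{j=1}^{\ell-1}\mathcal C_j(\Sigma_k)[\sigma'_{k+j}(S_{t_k})]+O(\ep h^{5/2}),\qquad\sum_{j=1}^{\ell-1}\mathcal C_j=0.
$$
The function $\sigma'_i$ is bounded by $Ch$ and is $Ch$-Lipschitz. We may therefore replace the $j$-th summand by $\mathcal C_j(\Sigma_{k+j})[\sigma'_{k+j}(S_{t_{k+j}})]$ at a cost $Ch\omega_k$. Now sum over $k\le l$. The terms with a common value of $k+j$ cancel, except for boundedly many at the two ends. Hence
$$
\max_l\Big|\sum_{k\le l}\E[\zeta_k|\F_k]\Big|\le C\ep h^{3/2}\Big(1+\sum_k\omega_k\Big)=O_P(\ep h),
$$
because $\E\omega_k\le C\sqrt h$.\qed

\noindent{\bf Proof of Theorem \ref{thmM}.}\ \ Lemmas \ref{elim} and \ref{bias}, together with the bounds on $\E q$ and $\E\sum|\zeta_k|^2$, verify the hypotheses of Lemma \ref{crit} with $\rho=\ep h$.\qed

\subsection{Proof of Theorem \ref{thmI}}

Let $\rho=\ep\kappa$, where $\kappa=h+\ep\sqrt h$ in the first assertion and $\kappa=h$ in the second. Fix a window. A superscript $\circ$ denotes quantities computed from $S^\circ$ at $\theta_0$. The backward flow has first derivative ${\rm Id}+O(h)$ and second derivative $O(h)$. It\^o's formula gives $P_j^\circ=\ep M_j+V_j$, where
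$$
M_j=\int_{t_{k+j-1}}^{t_{k+j}}\partial_y\varphi^{\theta_0}_{t,t_k}(S^\circ_{t-})\,\sigma(t,S^\circ_{t-})\,dL_t^\circ,\qquad|V_j|\le C\ep^2h\Big(h+\sum|\Delta L^\circ|^2\Big),
$$
and the last sum runs over the jumps in the window. Thus $\E|V_j|\le C\ep h^2$ and $\E|V_j|^2\le C\ep^2h^3$.

We have $|\Pi_k^\perp\sigma(t,y)|\le C(h+|y-S_{t_k}|)$ in the window. The second term can be omitted when the range does not depend on the state. By It\^o's isometry,
$$
\E[|M_j|^2|\F_{k+j-1}]\le Ch,\qquad\E|\Pi_k^\perp M_j|^2\le Ch\kappa^2.
$$
It follows that $\psi=\sum_i|\Pi_k^\perp U_i^\circ|$ satisfies $\E\psi^2\le C\kappa^2$.

If $y$ is in the range of $\Pi_k$, then $\Pi_kU^\circ_1\wedge\dots\wedge\Pi_kU^\circ_r\wedge y=0$. Since $|U_i^\circ|\le1$ and $0\le W\le{\rm Id}$, for such $y$ we have
$$
|W(\xi^\circ)y|\le|U_1^\circ\wedge\dots\wedge U_r^\circ\wedge y|\le\psi|y|.
$$
Put $\zeta_k=\ep W(\xi^\circ)M_\ell$. Both $W(\xi^\circ)$ and $\psi$ are $\F_{k+\ell-1}$-measurable. Hence the $\zeta_k$ are martingale differences, and
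$$
\E|\zeta_k|^2\le2\ep^2\E\big(\psi^2|M_\ell|^2+|\Pi_k^\perp M_\ell|^2\big)\le Ch\rho^2.
$$
This gives both conditions on $\zeta_k$ in Lemma \ref{crit}.

Put $W_k=W(\xi_k^*)$. Then $W_k=w_k\Pi_k^\perp$, where $w_k=|U_1\wedge\dots\wedge U_r|^2$ is evaluated at $\xi_k^*$. Because of the Brownian part, the $r\times r$ matrix with columns $(\Delta_{2i}-\Delta_{2i-1})/\sqrt h$ is within $1/2$ of the identity with probability at least $c$. So $(W_k)$ is admissible.

The function $W$ is Lipschitz and depends only on differences of columns, in which the term $hg_k$ of (\ref{shift}) cancels. On a clean window and for $\theta\in\Theta_n$, Lemma \ref{basic} therefore gives
$$
|W(\xi_k(\theta))-W(\xi^\circ)|\le C\sqrt h\,\omega_k\delta/\ep,\qquad|W(\xi_k(\theta))-W_k|\le C\big(h^{1/4}+e_k/(\ep\sqrt h)\big).
$$
Writing $T_k(\theta)=W(\xi_k(\theta))[P^\circ_\ell-hg_k(\theta)+O(h\delta\omega_k)]$, we obtain (\ref{exp}) with
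$$
q_k=|V_\ell|,\qquad q_k'=C\big(\sqrt h\,\omega_k|P^\circ_\ell|/\ep+h\omega_k+h^{5/4}+\sqrt h\,e_k/\ep\big).
$$
Since $\E\omega_k^2\le Ch$, we have $\E\sum q_k\le C\ep h$ and $\E\sum q_k'\le Ch^{1/4}$. Lemma \ref{crit} applies.\qed

\subsection{Proof of Theorem \ref{thmL}}

After a rigid motion, we may assume that $s=0$ and that $\Pi_*$ projects onto the first $r$ coordinates. Let $\phi_1=1$ and $\phi_j(u)=\sqrt2\cos(2\pi(j-1)u)$ for $2\le j\le d$. For a constant $K_1\ge1$ and $n\ge K_1$, put
$$
\mathbf v(t)=\mathbf e_1+K_1h\sum_{j=2}^d\phi_j(nt)\mathbf e_j,\qquad\Gamma_a(t)=(a\mathbf v(t),\mathbf e_2,\dots,\mathbf e_r).
$$
The derivative of $\mathbf v$ is bounded uniformly in $n$. We first compare two equations with additive noise.

\begin{lem}\label{tv}
For every $C_1$ there are $K_1$ and $C$ with the following property. Let $f_0(t,x)$ and $f_1(t,x)$, with their first two $x$-derivatives, be continuous and bounded by $C_1$. Let $0<\nu\le1$, $a_0=1\le a_1\le1+\nu$, and
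$$
|f_1-f_0|+|\partial_x(f_1-f_0)|\le\nu\ep\sqrt h.
$$
Then the sampled solutions of $dy=f_i(t,y)dt+\ep\Gamma_{a_i}(t)dB$, $y_0=0$, $i=0,1$, have laws at total variation distance at most $C\nu\sqrt n$.
\end{lem}

\pf Interpolate linearly to obtain $f_\kappa$ and $a_\kappa$ for $0\le\kappa\le1$. Consider one step from an arbitrary point $x$, and shift its time interval to $[0,h]$. The variables $Z_j=h^{-1/2}\int_0^h\phi_j(nu)dB_u^1$ form a standard normal vector $Z\in\R^d$. Write
$$
\int_0^t\mathbf v\,dB^1=h^{-1/2}\sum_jZ_j\int_0^t\mathbf v(u)\phi_j(nu)du+Y_t.
$$
The process $Y$ is independent of $Z$, with $Y_h=0$ and $\E\sup_t|Y_t|^2\le Ch$. Condition on $Y,B^2,\dots,B^r$, and regard the solution as a function of $\kappa$ and $Z=z$. Let $D={\rm diag}(1,K_1h,\dots,K_1h)$. The endpoint $y_h$ is an affine function, independent of $\kappa$, of
$$
H_\kappa(z)=a_\kappa z+(\ep\sqrt h\,D)^{-1}\int_0^hf_\kappa(u,y_u)du.
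$$
Put $\Xi=1+|z|+h^{-1/2}\sup_t|Y_t|$. Differentiating the integral equation for $y$ and using Gronwall's inequality gives
$$
|\partial_zy|\le C\ep\sqrt h,\qquad|\partial_z^2y|\le C\ep^2h^2,\qquad|\partial_\kappa y|+|\partial_\kappa\partial_zy|\le C\nu\ep\sqrt h\,\Xi,
$$
with $C$ independent of $K_1$. Hence
$$
|\partial_zH_\kappa-a_\kappa{\rm Id}|\le C/K_1,\qquad|\partial_z^2H_\kappa|\le C,\qquad|\partial_\kappa H_\kappa|+|\partial_\kappa\partial_zH_\kappa|\le C\nu\Xi.
$$
Choose $K_1$ so that the first bound is at most $1/2$. Then $H_\kappa$ is a diffeomorphism of $\R^d$, and $H_\kappa(Z)$ has a positive density $\pi_\kappa$. With $V=(\partial_zH_\kappa)^{-1}\partial_\kappa H_\kappa$, the change of variables formula gives
$$
(\partial_\kappa\log\pi_\kappa)(H_\kappa(z))=\langle z,V\rangle-{\rm div}\,V=O\big(\nu(1+|z|)\Xi\big).
$$
Therefore
$$
\int(\sqrt{\pi_1}-\sqrt{\pi_0})^2\le\frac14\int_0^1\!\!\int(\partial_\kappa\log\pi_\kappa)^2\pi_\kappa\,d\kappa\le C\nu^2\big(1+h^{-1}\sup_t|Y_t|^2\big).
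$$
Average over the conditioning variables. By convexity, the two transition laws have squared Hellinger distance at most $C\nu^2$, uniformly in the step and in $x$. The Hellinger affinity of the two Markov chains is then at least $1-Cn\nu^2$, which proves the lemma.\qed

\noindent{\bf Proof of Theorem \ref{thmL}.}\ \ Put $\nu=\sqrt{c_0h}$ and $b_i=b(\cdot,\theta_i)$.

\emph{Case 1: $|\theta_1-\theta_0|\le2c_0\ep h$.} Take $\sigma^{(0)}=\sigma^{(1)}=\Gamma_1$. The noise is additive, so (I) and (M) coincide. For small $c_0$, Lemma \ref{tv} applies with $f_i=b_i$ and $a_1=1$. The distance is at most $C\sqrt{c_0}\le1/2$. This settles (M).

\emph{Case 2: model {\rm(I)}, with $|\theta_1-\theta_0|\le2c_0\ep^2\sqrt h$.} We bend the noise so that a change in its intensity produces the required change of drift. Put
$$
a_1=\sqrt{1+\nu},\qquad g=\frac{2(b_1-b_0)}{\ep^2\nu}.
$$
The function $g$ and each of its derivatives are $O(\sqrt{c_0})$. Let $u(t,x)$ solve the following ordinary differential equation in $x_1$:
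$$
\partial_{x_1}^2u=g(t,x+u),\qquad u=\partial_{x_1}u=0\ \text{ on }\{x_1=0\}.
$$
For a constant $R\ge2$, let $\chi$ be a smooth cutoff equal to $1$ on $[-R,R]$ and supported in $[-R-1,R+1]$. Put $\Phi(t,x)=x+\chi(x_1)u(t,x)$. By Gronwall's inequality, the derivatives of $\Phi-x$ up to order six are at most $C_R\sqrt{c_0}$. For small $c_0$, each $\Phi(t,\cdot)$ is thus a diffeomorphism close to the identity. Moreover, $\Phi(0,0)=0$, $\partial_x\Phi(0,0)={\rm Id}$, and
\begin{equation}\label{curv}
\partial_{x_1}^2\Phi=g(t,\Phi)\qquad\text{for }|x_1|\le R.
\end{equation}
Define $\sigma^{(i)}(t,\Phi(t,x))=\partial_x\Phi(t,x)\Gamma_{a_i}(t)$. Its columns commute, since they are images of constant fields under one diffeomorphism. Put
$$
f_i=(\partial_x\Phi)^{-1}\Big[b_i(t,\Phi)-\partial_t\Phi-\frac{\ep^2}2\sum_{l=1}^r\partial_x^2\Phi[\Gamma_{a_i}\mathbf e_l,\Gamma_{a_i}\mathbf e_l]\Big].
$$
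If $dy=f_i\,dt+\ep\Gamma_{a_i}dB$, It\^o's formula shows that $\Phi(t,y_t)$ solves (I) with $(\theta_i,\sigma^{(i)})$. The same $\Phi$ serves for both $i$, so it suffices to compare the processes $y$. By (\ref{curv}), on $\{|x_1|\le R\}$,
$$
f_1-f_0=\frac{\ep^2\nu}2(\partial_x\Phi)^{-1}\big(\partial_x^2\Phi[\mathbf e_1,\mathbf e_1]-\partial_x^2\Phi[\mathbf v,\mathbf v]\big).
$$
This function and its $x$-derivative are bounded by $CK_1\ep^2\nu h=o(\nu\ep\sqrt h)$.

Replace $f_1$ by $f_0+\tilde\chi(x_1)(f_1-f_0)$, where $\tilde\chi$ equals $1$ on $[-R+1,R-1]$ and is supported in $[-R,R]$. The drifts and their first two $x$-derivatives are bounded by a constant $C_1$ that depends only on $b$ and $d$. The replacement changes the law by at most the probability of leaving $\{|x_1|<R-1\}$, which is at most $C/R$. By Lemma \ref{tv}, the total distance is at most $C/R+C\sqrt{c_0}$.

Choose $K_1$, $R$, $c_0$ and $n_0$, in this order, so that this is at most $1/2$. In both cases, the first assertion of the theorem holds with a constant $K_0$ depending on $K_1$ and $d$.\qed

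\subsection{Proofs of the corollaries}

\noindent{\bf Proof of Corollary \ref{minimax}.}\ \ We first show that for each $T\in(0,1]$ there is $c_T>0$ with
\begin{equation}\label{id}
\int_0^T|\beta(t,\theta)-\beta(t,\theta')|^2dt\ge c_T|\theta-\theta'|^2,\qquad\theta,\theta'\in\Theta.
\end{equation}
Two functions of the form (\ref{beta}) that agree on $[0,T]$ agree on $\R$. They then have the same lowest positive frequency $1/\vartheta$ and the same coefficients. So $\theta\mapsto\beta(\cdot,\theta)\in L^2[0,T]$ is injective. Its derivative is also injective. Indeed, $\partial_\vartheta\beta=-(t/\vartheta)\partial_t\beta$ is unbounded on $\R$, the other partial derivatives are bounded and linearly independent, and all are analytic in $t$. Compactness of $\Theta$ now gives (\ref{id}).

On $\mathcal N_K$, we have $|\Pi^\perp v|\ge1/(2K)$ in a fixed neighbourhood of $(0,s)$. For small $T$, the decomposition in the proof of Lemma \ref{basic} and Doob's inequality show that $(t,S_t)$ leaves it before time $T$ with probability at most $CT$. By (\ref{id}), $\PP(\Omega_\eta)\ge1-CT$ for $\eta=c_T/(4K^2)$. The upper bounds follow from Theorems \ref{thmM} and \ref{thmI}.

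For the lower bounds, choose $\Pi_*$ with $\Pi_*v(0,s)=0$, and two parameters at distance $c_0\rho$. For large $K$ and $n$, the noises of Theorem \ref{thmL} belong to $\mathcal N_K$. Under one of the two laws, any estimator errs by at least $c_0\rho/2$ with probability at least $1/4$.\qed

\noindent{\bf Proof of Corollary \ref{corSIR}.}\ \ Deleting the jumps above a large fixed level changes $L$ on an event of arbitrarily small probability. We may therefore assume the logarithmic moment.

Choose a compact convex set $\mathcal U\subset\mathcal O$ whose interior contains the solution of (\ref{sir}) on $[0,1]$. Cut off the drift outside a neighbourhood of $\overline{\mathcal O}$. Compose $\sigma(t,\cdot)$ with a $C_b^\infty$ map of $\R^2$ into a compact subset of $\mathcal O$ that is the identity on $\mathcal U$. The modified model belongs to some $\mathcal N_K$, with $v=xy(-1,1)^\top$ on $\mathcal O$.

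As $\ep\to0$, its path, together with the arcs of its Marcus jumps, stays in $\mathcal U$ with probability tending to one. On this event it coincides with the original path. Corollary \ref{minimax} gives the first two claims. The bound on $\PP(\Omega_\eta)$ in its proof and the second part of Theorem \ref{thmI} give the last.\qed

\section{Conclusion}

We have determined the minimax rates for drift parameters that act transversally to an unknown, regular, commuting L\'evy noise with a Brownian part. In the Stratonovich--Marcus form the rate is $\ep/n$. Ignorance of the noise costs nothing in the minimax rate, since the lower bound uses a single known noise. In the It\^o form, one unknown intensity already forces the additional term $\ep^2/\sqrt n$, which dominates when $\ep\sqrt n\to\infty$. Both rates improve on least squares by a factor of order at least $\sqrt n$.

The results concern rates only. We have not derived limit laws or optimal constants, and we have not tested the estimators numerically. The rank is assumed known, and the whole state is observed without error. It also remains open whether the rate $\ep/n$ persists for noise fields that are involutive but do not commute.

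\end{document}
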